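# Who knows the downlink noise? Worker-dependent compression under secure aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rand-MCM sends each of $N$ workers its own compressed model, which divides the downlink variance by $N$. We ask whether this gain is compatible with secure aggregation. For the algorithm as it stands, it is not: on least squares with $n$ linearly independent samples, a server that follows the protocol recovers every local gradient function from $2n+1$ aggregates. We then determine, up to a logarithm, the best accuracy of an anonymous step in which the server addresses the workers directly. In dimension $d\ge N^2$, such a step is no better, up to a constant, than sending nothing. Finally, one additional round trip removes the obstruction. Our algorithm, Blind-MCM, attains the optimal variance up to logarithms and reveals only the sum of the losses, even if half of the workers collude with the server.

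## 1. Federated learning, compression and secure aggregation

**General framework.** A server and $N$ workers minimize $F=\frac1N\sum_iF_i$ on $\mathbb R^d$, under two constraints.

- *Communication.* In each round, a worker downloads far fewer than $d$ bits.
- *Secure aggregation* [BIK+17]. The server receives the sum of the gradients and should learn nothing about how $F$ is divided among the workers.

**Assumption 1.** The compression operator satisfies $\mathbb E\,\mathcal C(\Omega)=\Omega$ and $\mathbb E\|\mathcal C(\Omega)-\Omega\|^2\le\omega_{\rm dwn}\|\Omega\|^2$.

Philippenko and Dieuleveut [PD21] preserve an exact model $w_k$ on the server and compress its difference from a memory:

$$
\begin{cases}
\Omega_k^i=w_k-H_{k-1}^i,\qquad \hat w_k^i=H_{k-1}^i+\mathcal C_k^i(\Omega_k^i),\qquad H_k^i=H_{k-1}^i+\alpha\,\mathcal C_k^i(\Omega_k^i),\\[2pt]
w_{k+1}=w_k-\gamma y_k,\qquad y_k=\frac1N\sum_i\nabla F_i(\hat w_k^i).
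\end{cases}\tag{1}
$$

MCM uses one draw of the operator for all workers, and Rand-MCM uses independent draws. For quadratics, independence divides the downlink term of their variance bound by $N$. They also suggest that it could protect against curious *workers*.

The *server*, however, knows every draw. It therefore observes the response of a sum to $N$ independent, known perturbations.

> Can the factor $1/N$ be obtained without showing the server the individual losses?

To isolate the downlink, we use exact gradients and no uplink compression. Secure aggregation is an ideal primitive that returns a sum. All parties follow the protocol, and their computing power is unlimited. The letters $c,C$ denote absolute constants.

### Related work

1. **Worker-dependent downlinks.** After [PD21], they were used to make the communication cost decrease with $N$ [GTR24, BT26]. EF21-P [GTR23] and 2Direction [TR23] use a common broadcast.
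2. **Attacks on secure aggregation.** The closest work is [PFA22], where a *malicious* server crafts different models for different workers. Passive attacks exploit changes in participation [LWB+21, SAG+23]. Here the server crafts nothing and every worker takes part in every round.
3. **Hiding a download.** Private information retrieval [CGKS95] has been used to hide which submodel a worker needs [JJ22]. We use its masking technique to hide the compression error.
4. **Prescribing the error distribution.** Compression with exactly Gaussian error is developed in [HLLD24], using randomness shared with the server. Compression by rejection sampling appears, for instance, in [FT21].

Our lower bound adapts the fingerprinting method of differential privacy [BUV14, DSS+15]. The existing bounds do not apply, because the *exact* aggregate satisfies our secrecy requirement. The obstruction appears only when secrecy is combined with a short download.

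**Outline.** Section 2 gives the attack and Section 3 the trade-off. Section 4 introduces an ideal algorithm, Section 5 implements it, and Section 6 proves convergence.

## 2. Is a common downlink useful?

Under MCM, everything the server sees is determined by $F$ and the compression draws. Rand-MCM loses this property completely.

Call $\mathcal C$ *diffuse* if, for $\Omega\ne0$, the law of $\mathcal C(\Omega)$ gives zero mass to every affine hyperplane. Random sparsification in a uniformly random basis is diffuse. Indeed, it has the form $\frac dr P\Omega$ for a uniform projection $P$ of rank $1\le r<d$, and for $u\neq0$ the map $P\mapsto\langle u,P\Omega\rangle$ is analytic and non-constant on the Grassmannian.

**Theorem 1 (Rand-MCM reveals the local losses).** *Let $F_i(w)=\frac12\|X_iw-t_i\|^2$, where the rows of $X_1,\dots,X_N$ are $n$ linearly independent vectors. Run Rand-MCM with a diffuse operator, any $\alpha,\gamma>0$, and $\Omega_0^i\neq0$ for all $i$. Almost surely, after $2n+1$ rounds, the server can compute every function $\nabla F_i$ by linear algebra in exact arithmetic.*

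The number of rounds does not depend on $d$ or $\omega_{\rm dwn}$. A worker that holds one sample reveals it up to sign.

*Proof.* Let $A_i=X_i^\top X_i$, let $V_i$ be its range, and let $V=\bigoplus_iV_i$.

The vector $\Omega_{k+1}^i$ is affine in $\mathcal C_k^i(\Omega_k^i)$, with invertible linear part $-(\alpha I+\gamma A_i/N)$. By induction it is almost surely nonzero. Given the past, the local models are thus independent and charge no hyperplane. Consequently:

$(\star)$ A non-constant affine function of $(\hat w_k^1,\dots,\hat w_k^N)$, with coefficients determined by the past, is almost surely nonzero.

Put $v_k^i=\hat w_k^i-\hat w_0^i$ and $y_k'=N(y_k-y_0)=\sum_iA_iv_k^i$. For nonzero $u\in V$, some $A_iu$ is nonzero, so $(\star)$ applies to $\langle u,y'_k\rangle$. Taking $u$ orthogonal to the earlier $y_l'$ shows that $y'_1,\dots,y'_n$ is a basis of $V$.

For $k>n$, the server writes $y_k'=\sum_{l\le n}c_{kl}y_l'$ and forms
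$$z_k^i=v_k^i-\sum_{l\le n}c_{kl}v_l^i .$$
Then $\sum_iA_iz_k^i=0$. Since the sum of the $V_i$ is direct, $z_k^i\perp V_i$ for every $i$. Hence the subspace
$$V_{i,k}=\{u\in V:\ u\perp z_{n+1}^i,\dots,z_k^i\},$$
which the server knows, contains $V_i$.

If $V_{i,k-1}\ne V_i$, take a unit vector $u\in V_{i,k-1}$ orthogonal to $V_i$. Translating $\hat w_k^i$ by $tu$ leaves $y_k'$ unchanged and adds $t$ to $\langle u,z_k^i\rangle$. By $(\star)$, the dimension drops at round $k$. Therefore $V_{i,2n}=V_i$.

Decomposing $Ny_k$ along $\bigoplus_iV_i$ now gives each $\nabla F_i(\hat w_k^i)$. The vectors $A_iv_1^i,\dots,A_iv_n^i$ span $V_i$, so the $v_l^i$ and $\ker A_i=V_i^\perp$ together span $\mathbb R^d$. This determines $A_i$, and then $\nabla F_i$. ∎

## 3. First attempts: protecting the uplink is too expensive

The workers could add noise, shuffle their answers, or process them by any secure computation. We treat all of these repairs at once.

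### One step of the algorithm

Let the $F_i$ be quadratic with Hessians $A_i$, let $\bar A=\frac1N\sum_iA_i$, and let $H$ be a memory common to all workers. Then
$$\nabla F(w)=\nabla F(H)+\bar A(w-H).$$
The first term costs one secure sum. After rescaling, the second term is the following problem.

The server holds a unit vector $x$. Worker $i$ holds an *admissible* matrix, meaning a symmetric $A_i$ with $0\preceq A_i\preceq I$. The server outputs $\varphi$, and the **error** of the protocol is
$$\nu=\sup_{x,(A_i)}\mathbb E\|\varphi-\bar Ax\|^2 .$$
The output $\varphi=0$ has error $1$ and needs no communication.

**Definition 1 (Direct protocol).** A direct protocol with $b$ bits and $s$ products uses random variables $(U,R)$, with any joint law, independent of the inputs. The server sees $U$ and the workers see both.

1. The server sends $m_i=m_i(x,U)\in\{0,1\}^b$ to worker $i$.
2. Worker $i$ multiplies $A_i$ by $s$ vectors, chosen from $m_i,U,R$ and its earlier answers.
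3. A trusted party collects $x,U,R$ and all answers, and gives the server any function $Y$ of them.

The server's *view* is $(x,U,Y)$, and $\varphi$ is a function of the view.

A step of MCM or Rand-MCM from a common memory is direct with $s=1$, whatever is done on the uplink. For the lower bound we require only a weak form of secrecy.

**Definition 2 (Anonymity).** A protocol is $(\varepsilon,\delta)$-anonymous if, for all inputs and all $i,j$, the laws $P,P'$ of the view before and after exchanging $A_i$ and $A_j$ satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$.

MCM is $(0,0)$-anonymous, and so is the uncompressed algorithm.

**Theorem 2 (Lower bound).** *There is $c>0$ such that the following holds for $1/c\le N\le d$ and $1\le s\le b\le cd$.*

1. *Every direct protocol has $\nu\ge c\min\{1,\ d/(bN)\}$.*
2. *If it is $(\varepsilon,\delta)$-anonymous with $\varepsilon\le1$ and $\delta\le c/N^2$, then also*
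$$\nu\ge c\min\Big\{1,\ \frac d{sN},\ \frac{d^2}{s\,b\,N^2\varepsilon^2}\Big\}.$$

**Proposition 3 (Matching upper bound).** *For $b\le d$ and $\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-anonymous direct protocol with $s=1$ and*
$$\nu\le\frac{2d}{bN}+\frac{16\,d^2\ln(1.25/\delta)}{bN^2\varepsilon^2}.$$

Thus, with one gradient per worker and in the range of Theorem 2, the optimal anonymous error is
$$\min\Big\{1,\ \frac d{bN}\Big(1+\frac d{N\varepsilon^2}\Big)\Big\}\tag{2}$$
up to a factor $O(\log(1/\delta))$. It is bounded below by a constant as soon as $d\ge N^2$.

*Proof of Proposition 3.* For a uniformly random orthonormal family $e_1,\dots,e_b$, let
$$\mathcal C(x)=\frac1{b\,a_d}\sum_{t\le b}\operatorname{sign}(\langle e_t,x\rangle)\,e_t,\qquad a_d=\mathbb E|\langle e_1,x\rangle|\ge\sqrt{\frac2{\pi d}} .\tag{3}$$
This operator is unbiased on unit vectors and satisfies $\|\mathcal C(x)\|^2\le2d/b$. With independent draws, $\frac1N\sum_iA_i\mathcal C^i(x)$ has error at most $2d/(bN)$. Changing two matrices moves it by at most $D=2\sqrt{2d/b}/N$. Adding Gaussian noise of variance $2\ln(1.25/\delta)D^2/\varepsilon^2$ to each coordinate makes any two such outputs $(\varepsilon,\delta)$-indistinguishable [DR14, Theorem A.1]. ∎

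### Proof of Theorem 2

An accurate output must be correlated with what each worker computed in the direction it was sent. If two workers exchange their data, that direction is applied to the other matrix, and the correlation disappears. We show that anonymity therefore forces the correlation to be small.

**Step 0: the instance.** Let $p=\lfloor d/2\rfloor$, and ignore one coordinate if $d$ is odd. The server's input is $(0,x)$, with $x$ uniform on the unit sphere of $\mathbb R^p$. Let $\Theta,E_1,\dots,E_N$ be independent $p\times p$ standard Gaussian matrices, and set
$$M_i=\Theta+E_i,\qquad A_i=\frac12I+\frac1{10\sqrt p}\begin{pmatrix}0&M_i\\M_i^\top&0\end{pmatrix}.$$
Outside an event of probability $Ne^{-p}$, all $\|M_i\|_{\rm op}\le5\sqrt p$ and the instance is admissible. Extend the protocol arbitrarily to the other instances.

Let $\psi$ be $10\sqrt p$ times the first half of $\varphi$, projected on the ball of radius $5\sqrt p$. Then $\mathbb E\|\psi-\bar Mx\|^2\le100p\nu+p/N$. The last term covers the inadmissible instances, by Cauchy–Schwarz and $1/c\le N\le d$. Hence $\Delta=\psi-\Theta x$ satisfies
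$$\mathbb E\|\Delta\|^2\le p\eta^2\quad\text{with }\eta^2:=200(\nu+1/N),\qquad \mathbb E\|\Delta\|^4\le Cp^2 .$$
A *test vector* is a function of $(x,U)$ of norm at most $1$.

**Step 1: accuracy forces correlation.** The matrix $Z=\sum_iE_i-\Theta$ is uncorrelated with every $M_j$, and so it is independent of $(\psi,x,U)$. For a test vector $v$, this gives
$$\mathbb E\langle\Delta,Zv\rangle=-\mathbb E\langle\Theta x,Zv\rangle=p\,\mathbb E\langle x,v\rangle .$$
Since $|\mathbb E\langle\Delta,\Theta v\rangle|\le p\eta$,
$$\sum_i\mathbb E\langle\Delta,E_iv\rangle\ge p\big(\mathbb E\langle x,v\rangle-\eta\big).\tag{4}$$

**Step 2: what $s$ products reveal.** Let $\mathcal G$ be generated by $x,U,R,\Theta$ and all answers, so that $\Delta$ is $\mathcal G$-measurable. Given $\Theta$, worker $i$ observes at most $2sp$ adaptively chosen linear forms of $E_i$. Let $\hat E_i$ be the orthogonal projection of $E_i$ on their span. By successive Gaussian conditioning, given $\mathcal G$, the matrix $E_i-\hat E_i$ is standard Gaussian on the orthogonal complement.

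Given $(x,U,R,\Theta)$, the $\hat E_i$ are therefore independent and centered, with expected squared Frobenius norm at most $2sp$. For test vectors $v,v_i$, Cauchy–Schwarz yields
$$\sum_i\mathbb E\langle\Delta,E_iv_i\rangle\le\eta\sqrt p\,\Big(\sum_i\mathbb E\|\hat E_iv_i\|^2\Big)^{1/2},\tag{5}$$
$$\mathbb E|\langle\Delta,E_iv\rangle|\le\eta\sqrt p\,\Big(\sqrt{\mathbb E\|\hat E_iv\|^2}+\sqrt{\mathbb E\|v\|^2}\Big).\tag{6}$$
Jensen's inequality gives $\mathbb E\|\hat E_iv\|^2\le p\,\mathbb E\|v\|^2$.

Moreover, $\hat E_i$ depends on $x$ only through $m_i$. So if $W$ is a function of $(x,U)$ that determines $(U,m_i)$, then
$$\mathbb E\|\hat E_iv\|^2=\mathbb E\operatorname{tr}\big(\Gamma_i\,\mathbb E[vv^\top\mid W]\big),\qquad \Gamma_i:=\mathbb E[\hat E_i^\top\hat E_i\mid U,m_i]\succeq0,\quad\operatorname{tr}\Gamma_i\le2sp.\tag{7}$$

**Step 3: what $b$ bits reveal.** If a projection $P$ of rank $r$ is chosen, depending on $x$, from a list of $2^\beta$ projections determined by $U$, then
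$$\mathbb E\|Px\|^2\le(3\beta+2r)/p .\tag{8}$$
Indeed, a standard Gaussian vector $g$ satisfies $\mathbb Ee^{\|Pg\|^2/4}=2^{r/2}$ for each fixed $P$. Thus $p\,\mathbb E\max_P\|Px\|^2=\mathbb E\max_P\|Pg\|^2\le4(\beta+r/2)\ln2$.

Let $W_{ij}=(U,m_i,m_j)$, and let $P_{ij}$ project on the top $b$ eigenvectors of $\mathbb E[xx^\top\mid W_{ij}]$. Each remaining eigenvalue is at most the average of the top $b$. By (8),
$$\mathbb E\|P_{ij}x\|^2\le\frac{8b}p,\qquad \mathbb E\,\big\|\mathbb E[(I-P_{ij})xx^\top(I-P_{ij})\mid W_{ij}]\big\|_{\rm op}\le\frac8p .\tag{9}$$

Splitting $x$ with $P_{ii}$, we get $\mathbb E\|\hat E_ix\|^2\le16b+32s\le48b$. Then (4) and (5) with $v=x$ give $1-\eta\le\eta\sqrt{48bN/p}$, whence
$$\eta^2\ge\tfrac1{200}\min\{1,\ p/(bN)\}.$$
For small $c$ the right side exceeds $400/N$. Therefore $\nu\ge\eta^2/400$, and **part 1 follows**.

**Step 4: directions that worker $j$ cannot anticipate.** Define
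$$K_j=\frac1N\sum_i\mathbb E[P_{ij}xx^\top P_{ij}\mid U,m_j].$$
Let $\Pi_j$ project on the orthogonal complement of the top $\lceil p/20\rceil$ eigenvectors of $K_j$. By (8) and (9),
$$\mathbb E\langle x,\Pi_jx\rangle\ge\frac34,\qquad\mathbb E\|\Pi_jK_j\Pi_j\|_{\rm op}\le\frac{20}p\,\mathbb E\operatorname{tr}K_j\le\frac{160\,b}{p^2}.$$
Write $\Pi_jx=v_{ij}+u_{ij}$, where $v_{ij}=\Pi_j(I-P_{ij})x$ and $u_{ij}=\Pi_jP_{ij}x$. We apply (7) to $\hat E_i$ with $W=W_{ij}$, and to $\hat E_j$ with $W=(U,m_j)$. Together with (9), this gives
$$\mathbb E\|\hat E_iv_{ij}\|^2\le16s,\qquad\frac1N\sum_i\mathbb E\|\hat E_ju_{ij}\|^2\le\frac{320\,sb}p,\qquad\mathbb E\|u_{ij}\|^2\le\frac{8b}p.\tag{10}$$
Use (4) with $v=\Pi_jx$, bound the terms in $v_{ij}$ by (5), and average over $j$:
$$p\big(\tfrac34-\eta\big)\le4\eta\sqrt{sNp}+\frac1N\sum_{i,j}\mathbb E\,T_{ij},\qquad T_{ij}:=\langle\Delta,E_iu_{ij}\rangle.\tag{11}$$

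**Step 5: the exchange.** The statistic $T_{ij}$ is a function of the view and of $(\Theta,E_1,\dots,E_N)$. Let $\mathbf P$ be the joint law of these variables. Let $\mathbf Q$ be their law when the protocol is run with $A_i$ and $A_j$ exchanged. By exchangeability of the $E_l$, the law of $T_{ij}$ under $\mathbf Q$ is the law under $\mathbf P$ of
$$T_{ij}':=\langle\Delta,E_ju_{ij}\rangle .$$

By anonymity, the measures $(\mathbf P-e^\varepsilon\mathbf Q)_+$ and $(\mathbf Q-e^\varepsilon\mathbf P)_+$ have mass at most $\delta'=\delta+Ne^{-p}$. Both statistics have $L^2$ norm at most $Cp$. Treating positive and negative parts separately, with Cauchy–Schwarz on these two measures, we obtain
$$\mathbb E\,T_{ij}\le\mathbb E\,T_{ij}'+2\varepsilon\,\mathbb E|T_{ij}'|+Cp\sqrt{\delta'} .$$

Apply (5) to the test vectors $\frac1N\sum_iu_{ij}$, indexed by $j$, and apply (6) to each $u_{ij}$. With (10) and Jensen's inequality,
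$$\frac1N\sum_{i,j}\mathbb E\,T'_{ij}\le C\eta\sqrt{sNb},\qquad\frac1N\sum_{i,j}\mathbb E|T'_{ij}|\le C\eta N\sqrt{sb}.$$
For small $c$ we also have $CNp\sqrt{\delta'}\le p/4$. So (11) becomes
$$p\big(\tfrac12-\eta\big)\le C\eta\big(\sqrt{sNp}+\varepsilon N\sqrt{sb}\big).$$
Since $\nu\ge\eta^2/400$, **part 2 follows**. ∎

## 4. A Ghost with secret noise

In a direct protocol, the server knows which part of $x$ each worker received. Following the approach of [PD21], we first study an ideal algorithm and postpone its implementation.

**Definition 3 (Blind Ghost).** Worker $i$ is given $\hat x_i\sim\mathcal N(x,\tau^2I)$, independently of the other workers and unknown to everyone else. It draws $g_i\sim\mathcal N(0,I)$ and submits to the secure sum
$$Y_i=A_i\hat x_i+\tau\,(4I-A_i^2)^{1/2}g_i .\tag{12}$$
The server outputs $\varphi=\frac1N\sum_iY_i$.

Hiding $\hat x_i$ would not suffice, since the covariance of $\sum_iA_i\hat x_i$ reveals $\sum_iA_i^2$. The second term of (12) completes the covariance to a public value. This completion is a standard device in Gaussian reductions, see for example [BB20].

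**Proposition 4.** *For any set $T$ of workers,*
$$\sum_{i\notin T}Y_i\sim\mathcal N\Big(\sum_{i\notin T}A_ix,\ 4(N-|T|)\,\tau^2I\Big).$$
*In particular, $\varphi$ is unbiased and has error $4d\tau^2/N$.*

*Proof.* The $Y_i$ are independent Gaussians with means $A_ix$ and covariances $\tau^2A_i^2+\tau^2(4I-A_i^2)=4\tau^2I$. ∎

The added noise is now of the same order as the compression noise. In Proposition 3, its variance was larger by a factor of order $d/(N\varepsilon^2)$.

## 5. Can this Ghost be implemented?

We must deliver $\hat x_i$ with a short download while nobody else learns $\hat x_i-x$. The worker will draw Gaussian candidates itself. To select among them, it needs only their inner products with blocks of $x$, and it can obtain these without showing the candidates.

**Parameters.** Let $\omega$ divide $d$, with $\omega\le\min\{N,\sqrt d\}$ and $N\le d$. Fix $\delta\in(0,1/2)$ and a large constant $C_0$, and set
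$$\lambda=\lceil C_0\ln(d/\delta)\rceil,\qquad\tau^2=16\lambda^2\omega/d,\qquad h=e^{-\lambda},\qquad q=\lceil e^{3\lambda}\rceil .$$
Each pair of workers shares a supply of uniform secret keys, as in secure aggregation by pairwise masks. All messages go through the server.

**Public randomness.** Draw a uniformly random orthonormal basis, and cut the coordinates in this basis into $d/\omega$ blocks of length $\omega$. Draw independent uniform shifts $a_1,\dots,a_\lambda\in\mathbb Z_N$. Block $\ell$ has a *committee* of $\lambda$ seats, held by the workers $\ell+a_1,\dots,\ell+a_\lambda \pmod N$.

**The blind step.** For a real vector $z$, let $\bar z$ be the coordinatewise rounding of $z/h$ to integers.

1. For each block $u$ of $x$, the server sends $\bar u$ to its committee.
2. For each block, worker $i$ draws $6\lambda$ private candidates $z\sim\mathcal N(0,I_\omega)$. For each candidate, it takes a fresh key $(k_t,\pi_t)\in\mathbb Z_q^\omega\times\mathbb Z_q$ shared with the holder of each seat $t$. Working modulo $q$:
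   - worker $i$ uploads $e=\bar z+\sum_tk_t$;
   - the holder of seat $t$ uploads $c_t=\langle k_t,\bar u\rangle+\pi_t$.
3. The server returns $\langle e,\bar u\rangle-\sum_tc_t$. Worker $i$ adds $\sum_t\pi_t$, obtains $\langle\bar z,\bar u\rangle$ modulo $q$, and takes the representative $\sigma$ of smallest absolute value. It accepts the candidate with probability $\min\{1,\exp(h^2\sigma/\tau-1)\}$. The corresponding block of $\hat x_i$ is $\tau z$ for the first accepted $z$, or $0$ if none is accepted.
4. Worker $i$ submits (12), with $\sqrt{4-t^2}$ replaced by its Taylor polynomial of degree $2\lambda$.

**Theorem 5 (Secrecy with the gain of Rand-MCM).** *The blind step takes two round trips. Each worker downloads $O(\lambda^2d/\omega)$ bits and computes $O(\lambda)$ products with $A_i$. It uploads $O(\lambda^3d)$ bits and one input to the secure sum. Moreover:*

1. *The output is within total variation $\delta$ of a Gaussian vector with mean $\bar Ax$ and total variance $64\lambda^2\omega/N$.*
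2. *Let $T$ be any set of at most $N/2$ workers, fixed beforehand. The joint view of the server and $T$ is within total variation $\delta$ of a law that depends on $(A_i)_{i\notin T}$ only through $\sum_{i\notin T}A_ix$.*

*Proof.* **Costs.** Every transmitted integer has $O(\lambda)$ bits. A worker holds at most $\lambda\lceil d/(\omega N)\rceil$ seats. In step 1 it therefore receives at most $\lambda(d/N+\omega)\le2\lambda d/\omega$ integers, and in step 3 it receives $6\lambda d/\omega$. It uploads $6\lambda d$ integers for its own candidates and $6\lambda N$ for each seat.

**The public randomness is good.** A coordinate of $x$ in the random basis exceeds $\sqrt{2\lambda/d}$ in absolute value with probability at most $2e^{-\lambda}$. A committee is contained in $T$ with probability at most $2^{-\lambda}$. Fix public randomness for which none of these events occurs. Then $\theta=u/\tau$ satisfies $\|\theta\|^2\le1/(8\lambda)$ for every block $u$.

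**Steps 1–3 hide the candidates.** Take a candidate of a worker $i\notin T$. Its committee has a seat outside $T$, and the key $k_t$ of that seat makes $e$ uniform. For every seat outside $T$, the fresh pad $\pi_t$ makes $c_t$ uniform, independently of $e$. The other $c_t$, and the server's reply, are functions of these values and of what the coalition already knows.

The coalition's view of steps 1–3 is thus independent of the candidates, acceptance coins and vectors $g_i$ of the workers outside $T$. It involves no matrix $A_i$. Since $\hat x_i$ does not depend on the keys, this view is independent of $(Y_i)_{i\notin T}$.

**The selected candidates are Gaussian.** Suppose first that $h^2\sigma$ is replaced by the exact $\langle z,u\rangle$. Let $\phi$ be the standard Gaussian density. An accepted candidate has density proportional to
$$\phi(z)\min\{1,e^{\langle z,\theta\rangle-1}\}\ \propto\ \phi(z-\theta)\min\{e^{1-\langle z,\theta\rangle},1\}.$$
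Under $\mathcal N(\theta,I)$, the event $\langle z,\theta\rangle>1$ has probability at most $\exp(-1/(8\|\theta\|^2))\le e^{-\lambda}$. The accepted candidate is therefore within $e^{-\lambda}$ of $\mathcal N(\theta,I)$ in total variation. Each candidate is accepted with probability at least $\frac12e^{-1}>\frac16$, so all $6\lambda$ are rejected with probability at most $e^{-\lambda}$. These selections are independent across blocks and workers.

**Rounding.** We have $\|z\|\le e^{\lambda/2}$ except with probability $\omega e^{-\lambda}$. In that case $|\langle\bar z,\bar u\rangle|<q/2$, so $\sigma=\langle\bar z,\bar u\rangle$, and
$$|h^2\sigma-\langle z,u\rangle|\le3\omega e^{-\lambda/2}.$$
The acceptance probability is $\tau^{-1}$-Lipschitz in $h^2\sigma$, and $\tau^{-1}\le\sqrt d$. Using the same coins, a decision changes with probability at most $3d^{3/2}e^{-\lambda/2}$.

**The square root.** On $[0,1]$, the Taylor polynomial has error at most $4^{-\lambda}$, and $\sqrt{4-t^2}\ge\sqrt3$. Comparing variances in an eigenbasis of $A_i$ shows that the added noise changes by $O(d\,4^{-\lambda})$ in total variation.

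All these errors sum to at most $(d\lambda)^Ce^{-\lambda/2}$, which is below $\delta$ for large $C_0$. Up to this error, the submitted vectors are those of the Ghost. Proposition 4 gives both claims. ∎

**Optimality.** Take $\delta\le1/N$ and project the output on the unit ball. In terms of the download $b=O(\lambda^2d/\omega)$, the error is $O(\lambda^4d/(bN))$.

If the server is handed all keys and candidates, it can compute every downlink message itself. The blind step then becomes a direct protocol with the same download and error. By part 1 of Theorem 2, in its range of parameters, **this error is optimal up to $O(\lambda^4)$, even among direct protocols with no secrecy**. By part 2, the $O(\lambda)$ additional products cannot replace the additional round trip.

## 6. Convergence of Blind-MCM

**Assumption 2.** Each $F_i$ is quadratic with $0\preceq A_i\preceq LI$, and $F$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.

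Blind-MCM preserves the central model and uses a single memory. Starting from $H_0=w_0$,
$$\begin{cases}\Omega_k=w_k-H_k,\\ w_{k+1}=w_k-\gamma\big(\nabla F(H_k)+L\|\Omega_k\|\,\varphi_k\big),\\ H_{k+1}=H_k+\alpha\,\mathcal C(\Omega_k).\end{cases}$$
The gradient $\nabla F(H_k)$ comes from a secure sum. The vector $\varphi_k$ is the output of the blind step for $x=\Omega_k/\|\Omega_k\|$ and the matrices $A_i/L$. This step is skipped if $\Omega_k=0$.

The message $\mathcal C(\Omega_k)$ is broadcast and satisfies Assumption 1 with $1+\omega_{\rm dwn}\le2\omega$. The operator (3) achieves this with $d/\omega$ bits and one scalar for the norm.

**Theorem 6.** *Under Assumption 2, let $\alpha=1/(2\omega)$ and $\gamma L=\min\{1,\ N^{1/3}/(32\lambda\omega)\}$. For every $K$ there is an event $\mathcal E$, on an extended probability space, of probability at least $1-K\delta$ such that*
$$\mathbb E\big[(F(w_K)-F_*)\mathbf 1_{\mathcal E}\big]\le\Big(1-\min\Big\{\frac{\gamma\mu}2,\frac1{8\omega}\Big\}\Big)^K(F(w_0)-F_*).$$
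*For $T$ as in Theorem 5, the entire view of the server and $T$ is within total variation $K\delta$ of a law that depends on the other workers only through $\sum_{i\notin T}F_i$.*

*Proof.* Apply Theorem 5 at each iteration, conditionally on the past. Part 2 gives the secrecy claim. Part 1 couples the iterates with those obtained from the Ghost, outside an event of probability $K\delta$. It remains to analyze the latter.

Their gradient estimator is unbiased, with variance $\nu L^2\|\Omega_k\|^2$, where $\nu=64\lambda^2\omega/N$. Let
$$f_k=\mathbb EF(w_k)-F_*,\qquad G_k=\mathbb E\|\nabla F(w_k)\|^2,\qquad\Upsilon_k=\mathbb E\|\Omega_k\|^2 .$$
Smoothness gives
$$f_{k+1}\le f_k-\frac\gamma2G_k+\frac{\gamma^2L^3\nu}2\Upsilon_k .$$
Since $\mathbb E\|\Omega-\alpha\mathcal C(\Omega)\|^2\le(1-\alpha)\|\Omega\|^2$, Young's inequality gives
$$\Upsilon_{k+1}\le\Big(1-\frac\alpha2+\gamma^2L^2\nu\Big)\Upsilon_k+\frac{3\gamma^2}\alpha G_k .$$
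The step size satisfies $(\gamma L)^2\nu\le\alpha/8$ and $(\gamma L)^3\nu\le\alpha^2/48$. With $\beta=\alpha/(12\gamma)$, it follows that
$$f_{k+1}+\beta\Upsilon_{k+1}\le f_k-\frac\gamma4G_k+\Big(1-\frac\alpha4\Big)\beta\Upsilon_k .$$
We conclude from $G_k\ge2\mu f_k$ and $\Upsilon_0=0$. ∎

## 7. Comparison to previous results

**Variance and secrecy.** The table describes one step with $b$ downloaded bits. Constants and logarithms are omitted, and the parameter ranges are those of Theorems 2 and 5.

| Protocol | Error $\nu$ | Guarantee against the server |
|---|---|---|
| MCM [PD21] | $d/b$ | view depends only on $F$ |
| Rand-MCM [PD21] | $d/(bN)$ | none (Theorem 1) |
| Best anonymous direct protocol, $s=1$ | $\min\{1,\ \frac d{bN}+\frac{d^2}{bN^2\varepsilon^2}\}$ | $(\varepsilon,\delta)$-anonymity |
| **Blind step** | $d/(bN)$ | view depends only on $\bar Ax$, up to $\delta$ |

At compression ratio $\omega=d/b$, a small constant error requires about $\omega$ workers without secrecy. Direct anonymous protocols require at least of order $\sqrt{d\omega}/\varepsilon$. The blind step requires $\tilde O(\omega)$, so the polynomial dependence on the dimension disappears.

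**Total download.** By Theorem 6, Blind-MCM needs $\tilde O(\omega+\kappa+\kappa\omega/N^{1/3})$ iterations. With $\omega\asymp N^{1/3}$, each worker downloads
$$\tilde O\big(d+d\kappa/N^{1/3}\big)\ \text{bits}.$$
For common broadcasts, the known guarantees are $\tilde O(d\kappa)$ without acceleration [GTR23] and $\tilde O(d\sqrt\kappa)$ with it [TR23]. Neither improves with $N$. On quadratics, our bound is below both when $N\gg\kappa^{3/2}$. This comparison concerns the download only, since our upload is $\tilde O(d)$ per iteration.

## 8. Conclusion and open directions

**Summary.**

1. Independent downlink compression lets a passive server undo secure aggregation.
2. Repairing a direct step on the uplink has the cost (2), which cancels the gain in high dimension.
3. When each worker alone knows its compression error, secrecy costs one round trip and logarithmic factors.

The secrecy statement of Theorem 6 also holds for convex, $L$-smooth, twice differentiable losses: apply Theorem 5 to the matrices $\nabla^2F_i(H_k)/L$. The estimator is then biased, and we prove the rate only for quadratics.

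**Open directions.**

1. Does the lower bound for one step extend to a whole optimization run?
2. How many rounds does the attack of Theorem 1 need with stochastic gradients or finite precision?
3. Can the blind step be combined with a compressed uplink, or made secure against a server that deviates from the protocol?

## References

[BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[BIK+17] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[BT26] G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: beyond pessimistic limits. arXiv:2605.07795.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[CGKS95] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. FOCS, 1995.

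[DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[FT21] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.

[GTR23] K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends: improved theoretical communication complexity for distributed optimization with bidirectional compression. ICML, 2023.

[GTR24] K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. NeurIPS, 2024.

[HLLD24] M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024. arXiv:2310.20682.

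[JJ22] Z. Jia, S. A. Jafar. X-secure T-private federated submodel learning with elastic dropout resilience. IEEE Transactions on Information Theory, 2022.

[LWB+21] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, M. Mitzenmacher. Gradient disaggregation: breaking privacy in federated learning by reconstructing the user participant matrix. ICML, 2021.

[PD21] C. Philippenko, A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021. arXiv:2102.12528. Also presented at the FLOW seminar, 29 September 2021.

[PFA22] D. Pasquini, D. Francati, G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. CCS, 2022.

[SAG+23] J. So, R. E. Ali, B. Güler, J. Jiao, S. Avestimehr. Securing secure aggregation: mitigating multi-round privacy leakage in federated learning. AAAI, 2023.

[TR23] A. Tyurin, P. Richtárik. 2Direction: theoretically faster distributed training with bidirectional communication compression. NeurIPS, 2023. arXiv:2305.12379.
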